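\documentclass[11pt, letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\textnormal{Var}}
\newcommand{\Cov}{\textnormal{Cov}}
\newcommand{\Rev}{\textnormal{Rev}}
\newcommand{\SRev}{\textnormal{SRev}}
\newcommand{\BRev}{\textnormal{BRev}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\lmin}{\lambda_{\min}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\allowdisplaybreaks

\title{Simple Mechanisms for Graphical Dependencies\\ Beyond Bounded Degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

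\begin{document}
\maketitle

\begin{abstract}
A seller who offers $n$ independent items to one subadditive buyer loses only a constant factor in revenue by using the better of item pricing ($\SRev$) and grand bundling ($\BRev$). When the item types form a Markov Random Field (MRF) with maximum weighted degree $\Delta$, Livanos, Patton, and Singla (EC 2024) bound the loss by $O(1+\Delta)$. Since $\Delta$ is determined by the worst configuration of types, this guarantee is of order $\sqrt n$ for high-temperature spin glasses and is infinite for Gaussian graphical models.

\medskip

We strengthen their theorem by showing that pairwise interactions of small spectral norm need not be counted in the degree. Add a positive semidefinite pairwise coupling $J$ to an MRF of degree $\Delta_0$ and susceptibility $\sigma^2$. If $\sigma^2\|J\|\le 1-\delta$, then $\max\{\SRev,\BRev\}$ is an $O((1+\Delta_0)/\delta)$-approximation, however large the resulting degree is. For pairwise MRFs with spins in the unit ball we find the exact threshold: the ratio is at most $400$ when the interaction matrix has spectral width at most $1$, and it can be $n^{\Omega(1)}$ for any fixed larger width. For Gaussian types whose correlation matrix has extreme eigenvalues $0<\lmin\le\lmax$, the ratio is $O((1+\log\lmax)/\lmin)$.
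\end{abstract}

\section{Introduction}

Most guarantees for simple multi-item mechanisms assume that the buyer's values for different items are independent. A guarantee for dependent items needs a measure of dependence, and its reach is decided by which distributions that measure regards as mild. The measure used so far for graphical models is large for several standard examples of weak dependence. In this paper we show that the approximation ratio can be controlled by a finer, spectral measure.

\medskip
\noindent\textbf{Auction Design.}
A seller has a set $[n]$ of items and one buyer, whose private valuation $v$ is monotone, subadditive, and drawn from a known distribution. The optimal revenue $\Rev$ may require a large menu of lotteries. We compare it with the revenue $\SRev$ of the best item prices and the revenue $\BRev$ of the best price for the grand bundle. For independent items, $\max\{\SRev,\BRev\}$ is a constant approximation. This was proved by Babaioff, Immorlica, Lucier, and Weinberg \cite{BILW} for an additive buyer, and by Rubinstein and Weinberg \cite{RW} for a subadditive one. Under arbitrary correlation no finite ratio is possible, already for two items \cite{HN}.

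\medskip
\noindent\textbf{Markov Random Fields.}
Cai and Oikonomou \cite{CO} studied the range between these cases by drawing the item types $t=(t_1,\dots,t_n)$ from an MRF. Their parameter is the maximum weighted degree $\Delta$: the largest absolute value, over all items and all configurations, of the total potential of the hyperedges at an item. They obtained the ratio $e^{O(\Delta)}$ for additive and unit-demand buyers. Livanos, Patton, and Singla \cite{LPS} then proved that, for every subadditive buyer,
\begin{equation}\label{eq:lps}
\Rev\le 10\cdot\SRev+(348\Delta+110)\cdot\BRev .
\end{equation}
To our knowledge this is the best published bound.

The degree cannot see cancellation among many small interactions. In an Ising model with couplings $J_{ij}$ we have $\Delta=\max_i\sum_{j\ne i}|J_{ij}|$. The Sherrington--Kirkpatrick (SK) model has independent couplings $J_{ij}\sim N(0,\beta^2/n)$, so its degree is $\Theta(\sqrt n)$ for every fixed $\beta>0$. For Gaussian types with any nonzero correlation, the degree is infinite. Yet the usual notions of weak dependence cannot simply take its place. Cai and Oikonomou \cite[Theorem 7]{CO} show that the ratio is unbounded under Dobrushin's condition, and hence under a spectral gap for the Glauber dynamics. This leaves the question of which interactions have to be paid for in \eqref{eq:lps}.

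\subsection{Our Results and Techniques}

\noindent\textbf{Spectrally Small Couplings.}
We split the interactions into two groups. The first group forms a \emph{base} MRF $\pi$, with arbitrary hyperedges. The second group is pairwise and acts through \emph{spins} $\phi_i(t_i)\in\R^d$, which are functions of the types. Writing $\phi(s)=(\phi_1(s_1),\dots,\phi_n(s_n))$, the type vector has law
\begin{equation}\label{eq:model}
\mu(ds)\;\propto\;\exp\Big(\tfrac12\ip{\phi(s)}{J\phi(s)}\Big)\,\pi(ds)
\end{equation}
for an $nd\times nd$ matrix $J\succeq0$. The law $\mu$ is again an MRF. The buyer's values may depend on all of $t_i$, and not only on its spin. The \emph{susceptibility} $\sigma^2$ of the base is the largest operator norm of the covariance of $\phi$ under $\pi$ with an external field (Definition~\ref{def:susc}).

\begin{theorem}\label{thm:main}
Let the types have law \eqref{eq:model}, where the base has maximum weighted degree $\Delta_0$ and susceptibility $\sigma^2$, and $J\succeq 0$ satisfies $\sigma^2\|J\|\le1-\delta$ for some $\delta\in(0,1]$. Then for a single subadditive buyer,
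\[
\Rev\le 4\cdot\SRev+\frac{96\Delta_0+39}{\delta}\cdot\BRev .
\]
\end{theorem}

Taking $\phi=0$, $J=0$ and $\delta=1$ gives \eqref{eq:lps} for every MRF, with smaller constants and the same linear order. The gain is that interactions moved into $J$ do not count towards $\Delta_0$. For example, let the items come in categories of size at most $k$, with interactions of degree $\Delta_0$ inside the categories and spins in $[-1,1]$. Then $\sigma^2\le k$ for any vertex potentials. Now add SK couplings with $\beta=1/(10k)$ between all items. Shifting the coupling matrix by a multiple of the identity changes only vertex potentials, and with high probability gives $0\preceq J\preceq5\beta I$. So the ratio is $O(1+\Delta_0)$, although the new couplings can contribute $\Theta(\sqrt n/k)$ to the degree.

\medskip
\noindent\textbf{A Sharp Threshold.}
The bound of Theorem~\ref{thm:main} diverges as $\delta\to0$. For bounded spins and a product base, we show that the true ratio does not. The \emph{spectral width} of a symmetric matrix is the difference between its largest and smallest eigenvalues.

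\begin{theorem}\label{thm:critical}
Let the types be drawn from a pairwise MRF with arbitrary vertex potentials and edge potentials $\ip{\phi_i(s_i)}{J_{ij}\phi_j(s_j)}$ for $i<j$. Suppose that $\|\phi_i\|\le1$, and that the $J_{ij}$ are the off-diagonal blocks of a symmetric matrix $J$ of spectral width at most $1$. Then for a single subadditive buyer, $\Rev\le4\cdot\SRev+394\cdot\BRev$.
\end{theorem}

The width of the SK matrix tends to $4\beta$ (see \cite{BB}). Hence for every fixed $\beta<1/4$, with high probability over the couplings, the ratio is at most $400$ for all external fields and all subadditive buyers. The bound \eqref{eq:lps} gives $O(\sqrt n)$ here. As soon as the width exceeds $1$, the worst-case ratio becomes polynomial.

\begin{theorem}\label{thm:lower}
There is a constant $c>0$ with the following property. For every $\eta\in(0,1]$ and every $n$, there are a pairwise MRF on $n$ items, with spins in $[-1,1]$ and spectral width $1+\eta$, and an additive buyer for which $\Rev/\max\{\SRev,\BRev\}\ge c\,(\eta^3n)^{1/10}$.
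\end{theorem}

In particular, the threshold $1$ for $\sigma^2\|J\|$ in Theorem~\ref{thm:main} cannot be raised.

\medskip
\noindent\textbf{Gaussian Types.}
Our last result covers Gaussian graphical models. Since values may be arbitrary functions of the types, it includes additive buyers with any marginals joined by a nondegenerate Gaussian copula.

\begin{theorem}\label{thm:gauss}
Let $t\in\R^n$ be Gaussian, and let its correlation matrix have extreme eigenvalues $0<\lmin\le\lmax$. Then for a single subadditive buyer,
\[
\Rev\le4\cdot\SRev+O\Big(\frac{1+\log\lmax}{\lmin}\Big)\cdot\BRev .
\]
Moreover, for every large integer $K$ there is such an instance with an additive buyer, $\lmax=O(\log K)$ and $1/\lmin=O(K\log\log K)$, in which $\Rev/\max\{\SRev,\BRev\}\ge K/400$.
\end{theorem}

On these instances the upper bound is tight up to a factor $O((\log\log K)^2)$. They also show that the factor $1/\delta$ in Theorem~\ref{thm:main} is necessary up to logarithmic factors when spins are unbounded.

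\medskip
\noindent\textbf{High-level Technique.}
The proof of \eqref{eq:lps} relies throughout on the fact that conditioning changes the law of one type by a factor of at most $e^{4\Delta}$. We have no such bound for $\mu$, so we proceed in three steps.

First, we remove the mechanism from the problem. Under any correlation, the revenue is controlled by $\SRev$ and by the value left after deleting one item. This follows from the marginal mechanism lemma of \cite{LPS}, and is in the spirit of the favorite/non-favorite benchmarks of \cite{CDW,CZ}. It then suffices to prove a covering inequality for hereditary properties of sets of items. If $[n]$ fails the property with probability $q$, we need all items but one to be covered by $r$ sets that have it, except with probability $rq^{1+\varepsilon}$. Any $\varepsilon>0$ gives a finite ratio.

Second, we prove this inequality for the base with $\varepsilon=1$. We combine the stopping argument of Hoffmann-J{\o}rgensen \cite{HJ} with the random coloring argument of \cite[Section 4.2]{LPS}.

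Third, we write $\mu$ as a log-concave mixture of copies of the base in external fields. This is the Hubbard--Stratonovich transform, and our use of it follows the idea of Bauerschmidt and Bodineau \cite{BB}. The Pr\'ekopa--Leindler inequality, applied in the manner of \cite{Maurey,BL}, shows that part of the exponent survives the mixing. For Gaussians this step amounts to Nelson's hypercontractive inequality \cite{Nelson}. At width exactly $1$ the mixture need not be strongly log-concave, and a new argument is needed. We treat a change of field coordinate by coordinate. Large changes are paid for by the convexity that remains, and small changes are paid for by using more sets in the cover.

\subsection{Further Related Work}

\noindent\textbf{Other Work on Dependent Items.}
Brustle, Cai, and Daskalakis \cite{BCD} study how to learn auctions for MRF types. Gao, Gergatsouli, Patton, and Singla \cite{GGPS} give $O(\Delta)$-competitive algorithms for several online covering and allocation problems. The high-temperature result of \cite{CO} bounds the absolute row sums of the interactions, and so concerns $\Delta<1$. Simple mechanisms have also been analyzed for linear combinations of independent values \cite{CMS,BDHS}.

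\medskip
\noindent\textbf{Spectral Conditions.}
For Ising models, spectral width below $1$ implies a log-Sobolev inequality \cite{BB} and fast mixing \cite{EKZ}. Above $1$, sampling is hard \cite{Kunisky,GKK}; see \cite{GSV} for approximate counting in the critical window. These hardness results use nearly critical ferromagnets as gadgets, and so does our proof of Theorem~\ref{thm:lower}. None of these works considers revenue. Covering a random set by a few members of a likely family is a theme of Talagrand's work on product measures \cite{Talagrand}.

\section{Model and a Reduction to Covering}

We set up the model and then reduce all of our upper bounds to one probabilistic inequality. Norms are Euclidean for vectors and spectral for matrices. All spaces are standard Borel, and all functions and families are measurable.

\subsection{Markov Random Fields with a Coupling}

\begin{definition}
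An \emph{MRF} on $\Omega=\Omega_1\times\dots\times\Omega_n$ is a law
\[
\pi(ds)\propto\exp\Big(\sum_{e\in E}\psi_e(s_e)\Big)\prod_{i}\nu_i(ds_i),
\]
where $E\subseteq2^{[n]}$ and each $\nu_i$ is a probability measure. Its \emph{maximum weighted degree} is $\max_i\sup_s|\sum_{e\ni i}\psi_e(s_e)|$.
\end{definition}

For finite $\Omega_i$ this is the model of \cite{CO,LPS}, with $\nu_i\propto e^{\psi_i}$ for a vertex potential $\psi_i$. For a base MRF we assume that each $\psi_e$ is bounded, and that each spin $\phi_i:\Omega_i\to\R^d$ has all exponential moments under $\nu_i$. Both conditions are automatic on finite spaces.

\begin{definition}\label{def:susc}
For a \emph{field} $y\in\R^{nd}$, let $\Lambda(y)=\ln\E_\pi[e^{\ip y\phi}]$ and $\pi_y(ds)=e^{\ip y{\phi(s)}-\Lambda(y)}\pi(ds)$. The \emph{susceptibility} of $\pi$ is
\[
\sigma^2=\sup_y\|\Cov_{\pi_y}(\phi)\|=\sup_y\|\nabla^2\Lambda(y)\|.
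\]
\end{definition}

A field changes only the measures $\nu_i$, so every $\pi_y$ is an MRF of the same degree as $\pi$.

\subsection{Auction Design Model}

A \emph{partial type vector} consists of a set $S\subseteq[n]$ and a tuple $s_S=(s_i)_{i\in S}$. The buyer's valuation is $v(S)=g(t_S)$ for a fixed function $g$ on partial type vectors. For every $t\in\Omega$ we require that $v(\emptyset)=0$, that $v$ is monotone, and that $v(S\cup T)\le v(S)+v(T)$.

A mechanism is a menu of priced lotteries over sets of items, including the empty set at price $0$. The buyer takes an option of largest expected utility. For a distribution $D$ of valuations, $\Rev(D)$ is the supremum of the expected payment over all menus, $\SRev(D)$ is the supremum over item pricings, and $\BRev(D)=\sup_pp\Pr[v([n])\ge p]$. We omit $D$ when it is clear. With one item, a posted price is optimal \cite{Myerson}. We use the following result, which needs no assumption on the correlation.

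\begin{lemma}[{\cite[Lemma 2.5]{LPS}}]\label{lem:marginal}
Let $D$ be a distribution over monotone subadditive valuations on a disjoint union $S\cup T$, and let $D^T$ be its restriction to $T$. Then $\Rev(D)\le2\big(\E[v(S)]+\Rev(D^T)\big)$.
\end{lemma}

\subsection{Bounding Revenue by Covering}

Let $v^-=\min_iv([n]\setminus\{i\})$ be the least value that remains after one item is deleted.

\begin{lemma}\label{lem:delete}
For any distribution over monotone subadditive valuations, $\Rev\le4\cdot\SRev+6\,\E[v^-]$.
\end{lemma}

\begin{proof}
Let $E_i$ be the event that $i$ is the first minimizer in the definition of $v^-$. A seller who is told which $E_i$ occurs can only gain. Applying Lemma~\ref{lem:marginal} with $T=\{i\}$ conditionally on $E_i$ gives
\begin{equation}\label{eq:split}
\Rev\le2\,\E[v^-]+2\sum_i\sup_{p>0}\,p\Pr[E_i,\ v(\{i\})\ge p].
\end{equation}
Fix $p_1,\dots,p_n>0$ and offer each item $i$ at price $p_i/2$. Suppose that $E_i$ occurs and $v(\{i\})\ge p_i$. If $v^-<p_i/2$, then $\{i\}$ gives more utility than any set avoiding $i$, so the buyer pays at least $p_i/2$. Otherwise $p_i\le2v^-$. The events $E_i$ are disjoint, so
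\[
\sum_ip_i\Pr[E_i,\ v(\{i\})\ge p_i]\le2\cdot\SRev+2\,\E[v^-].
\]
Take the supremum over the $p_i$ and substitute into \eqref{eq:split}.
\end{proof}

\begin{definition}
A family $\cH$ of partial type vectors is \emph{hereditary} if it contains the empty vector and is closed under restriction. Given $\cH$ and $t$, a set $S$ is \emph{good} if $t_S\in\cH$. For an integer $r\ge1$, define the events
\begin{align*}
\cA_r&=\{[n]\text{ is not a union of $r$ good sets}\},\\
\cB_r&=\{\text{there is no $i$ for which }[n]\setminus\{i\}\text{ is a union of $r$ good sets}\}.
\end{align*}
\end{definition}

Both events shrink as $r$ grows, and $\cA_1$ is the event that $[n]$ is not good.

\begin{lemma}\label{lem:reduction}
Let $r\ge1$ be an integer and let $\varepsilon>0$. Suppose that $\Pr[\cB_r]\le r\Pr[\cA_1]^{1+\varepsilon}$ for every hereditary family. Then for every subadditive buyer,
\[
\Rev\le4\cdot\SRev+6\Big(1+\frac{1+(2+\varepsilon)\ln r}{\varepsilon}\Big)\cdot\BRev .
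\]
\end{lemma}

\begin{proof}
Write $B=\BRev$; we may assume $0<B<\infty$. For $x>0$ we have $\Pr[v^-\ge x]\le\Pr[v([n])\ge x]\le B/x$. For a second bound, take $\cH=\{s_S:g(s_S)<x/r\}$, which is hereditary by monotonicity. Here $\Pr[\cA_1]\le rB/x$. By subadditivity, $v^-\ge x$ implies $\cB_r$. Hence $\Pr[v^-\ge x]\le r(rB/x)^{1+\varepsilon}$. With $X=Br^{(2+\varepsilon)/\varepsilon}$, we get
\[
\E[v^-]\le B+\int_B^X\frac Bx\,dx+\int_X^\infty r\Big(\frac{rB}x\Big)^{1+\varepsilon}dx
=B\Big(1+\frac{2+\varepsilon}\varepsilon\ln r+\frac1\varepsilon\Big).
\]
Lemma~\ref{lem:delete} finishes the proof.
\end{proof}

\section{Spectrally Small Couplings}

In this section we prove Theorem~\ref{thm:main}. All statements about $\cA_r$ and $\cB_r$ hold for every hereditary family.

\subsection{A Covering Inequality for the Base}

The next lemma adapts the coloring argument of \cite[Section 4.2]{LPS}.

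\begin{lemma}\label{lem:thin}
Let $s$ and $s'$ be random vectors in $\Omega$ with laws $P$ and $P'$, and let $m\ge1$ be an integer. Suppose that for each $i$, every conditional law of $s_i$ given $s_{<i}$ is at most $m$ times every conditional law of $s'_i$ given $s'_{<i}$. Then $P(\cA_m)\le m\,P'(\cA_1)$.
\end{lemma}

\begin{proof}
Let $R$ contain each item with probability $1/m$, independently of the other items and of $s$. We couple $(s,R)$ with $s'$ one coordinate at a time. Let $\alpha$ and $\alpha'$ be the conditional laws of $s_i$ and $s_i'$ given their respective pasts. Draw $s_i\sim\alpha$ and decide whether $i\in R$. If $i\in R$, set $s_i'=s_i$. Otherwise draw $s_i'$ from $(m\alpha'-\alpha)/(m-1)$, which is a probability measure by assumption. Given the whole past, $s_i'$ has law $\alpha'$. Thus $s'\sim P'$ and $s_R=s'_R$, and heredity gives $\Pr[s_R\notin\cH]\le P'(\cA_1)$.

Now color the items uniformly and independently with $m$ colors. Each color class is distributed as $R$, and on $\cA_m$ some class is not good. A union bound gives the lemma.
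\end{proof}

\begin{lemma}\label{lem:base}
Let $P$ be an MRF of maximum weighted degree $\Delta_0$, and let $m=\lceil e^{4\Delta_0}\rceil$. Then $P(\cB_{m+1})\le m\,P(\cA_1)^2$. In particular, $P(\cB_2)\le P(\cA_1)^2$ for a product measure.
\end{lemma}

\begin{proof}
Given all other coordinates, the density of $t_i$ with respect to $\nu_i$ lies in $[e^{-2\Delta_0},e^{2\Delta_0}]$, by the definition of the degree (cf.\ \cite[Lemma 1]{CO}). By averaging, the same is true given any subset of the other coordinates. Any two such conditional laws are therefore within a factor $m$.

The event $\cB_{m+1}$ is contained in $\cA_1$. On $\cA_1$, let $\tau$ be the least $j$ for which $\{1,\dots,j\}$ is not good. The event $\tau=j$ depends only on $t_{\le j}$, and on it $\{1,\dots,j-1\}$ is good. If $\cB_{m+1}$ also occurs, then $T=\{j+1,\dots,n\}$ is not a union of $m$ good sets, since otherwise we could delete $j$.

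Apply Lemma~\ref{lem:thin} on the index set $T$, comparing the law of $t_T$ given $t_{\le j}$ with its unconditional law. This gives
\[
P(\cB_{m+1},\ \tau=j)\le P(\tau=j)\cdot m\,P(t_T\notin\cH)\le P(\tau=j)\cdot m\,P(\cA_1).
\]
Summing over $j$ proves the lemma, because $\sum_jP(\tau=j)=P(\cA_1)$.
\end{proof}

\subsection{\texorpdfstring{$\max\{\SRev,\BRev\}$ is $O((1+\Delta_0)/\delta)$-approximate}{The approximation guarantee}}\label{sec:mix}

Let $W=J^{1/2}$. The Gaussian identity $e^{\|W\phi\|^2/2}\propto\int e^{\ip{Wz}\phi-\|z\|^2/2}dz$ gives
\begin{equation}\label{eq:mixture}
\mu=\int_{\R^{nd}}\pi_{Wz}\,e^{-V(z)}\,dz,\qquad V(z)=\tfrac12\|z\|^2-\Lambda(Wz)+\text{const},
\end{equation}
where the constant makes $e^{-V}$ a probability density. This normalization is possible if $\sigma^2\|J\|<1$, and also if the spins are bounded. We write $\E_z$ for expectation under this density.

For $\theta\in(0,1)$ and a function $F$, define the convexity gap
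\[
G_F^\theta(x,h)=(1-\theta)F(x)+\theta F(x+h)-F(x+\theta h).
\]
If $\nabla^2F\preceq cI$, then $G^\theta_F(x,h)\le c\,\theta(1-\theta)\|h\|^2/2$. From \eqref{eq:mixture},
\begin{equation}\label{eq:gap}
G^\theta_V(z,h)=\tfrac12\theta(1-\theta)\|h\|^2-G^\theta_\Lambda(Wz,Wh).
\end{equation}
We need two claims. The first turns a pointwise comparison into a moment bound.

\begin{claim}\label{clm:pl}
Suppose that $f,f^*\ge0$ satisfy $f(z)^{1-\theta}\le f^*(z+\theta h)\exp(G^\theta_V(z,h))$ for all $z,h$. Then $\E_z[f]\le(\E_z[f^*])^{1/(1-\theta)}$.
\end{claim}

\begin{proof}
The Pr\'ekopa--Leindler inequality \cite{Prekopa} says the following. If nonnegative functions satisfy $F_0(z)^{1-\theta}F_1(z+h)^\theta\le F_2(z+\theta h)$ for all $z,h$, then $(\int F_0)^{1-\theta}(\int F_1)^\theta\le\int F_2$. Apply it to $F_0=fe^{-V}$, $F_1=e^{-V}$ and $F_2=f^*e^{-V}$.
\end{proof}

The second claim bounds the effect of a change of field.

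\begin{claim}\label{clm:holder}
Let $a,b>1$ with $1/a+1/b=1$. For every event $A$ and all $y,u\in\R^{nd}$,
\[
\pi_y(A)^a\le\pi_{y+u}(A)\exp\big(b\sigma^2\|u\|^2/2\big).
\]
\end{claim}

\begin{proof}
Let $L=d\pi_y/d\pi_{y+u}$. Then
\[
\tfrac1b\ln\E_{\pi_{y+u}}[L^b]=\big(1-\tfrac1b\big)\Lambda(y+u)+\tfrac1b\Lambda(y+u-bu)-\Lambda(y)
=G^{1/b}_\Lambda(y+u,-bu),
\]
which is at most $(b-1)\sigma^2\|u\|^2/2$. By H\"older's inequality, $\pi_y(A)\le\pi_{y+u}(A)^{1/a}e^{(b-1)\sigma^2\|u\|^2/2}$. Raise this to the power $a$ and use $a(b-1)=b$.
\end{proof}

\begin{lemma}\label{lem:cover}
Under the assumptions of Theorem~\ref{thm:main}, with $m=\lceil e^{4\Delta_0}\rceil$,
\[
\mu(\cB_{m+1})\le m\,\mu(\cA_1)^{2/(2-\delta)}.
\]
\end{lemma}

\begin{proof}
Assume $\delta<1$, as the case $\delta=1$ follows by letting $\delta\uparrow1$. Put $\theta=\delta/2$ and take the conjugate exponents $a=2(1-\theta)$ and $b=2(1-\theta)/(1-\delta)$. For every $h$ we have $\sigma^2\|Wh\|^2\le(1-\delta)\|h\|^2$. Using this twice, the second time with \eqref{eq:gap}, we get
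\[
\tfrac12b\sigma^2\|\theta Wh\|^2\le(1-\theta)\theta^2\|h\|^2=\tfrac12\theta(1-\theta)\delta\|h\|^2\le G^\theta_V(z,h).
\]
Let $q(z)=\pi_{Wz}(\cA_1)$. Claim~\ref{clm:holder} now gives $q(z)^{2(1-\theta)}\le q(z+\theta h)\exp(G^\theta_V(z,h))$. By Claim~\ref{clm:pl} with $f=q^2$ and $f^*=q$,
\[
\E_z[q^2]\le(\E_z[q])^{1/(1-\theta)}=\mu(\cA_1)^{2/(2-\delta)}.
\]
Finally, Lemma~\ref{lem:base} applies to each $\pi_{Wz}$, so $\mu(\cB_{m+1})\le m\,\E_z[q^2]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:cover}, we may apply Lemma~\ref{lem:reduction} with $r=m+1\le3e^{4\Delta_0}$ and $\varepsilon=\delta/(2-\delta)$. The coefficient of $\BRev$ is
\[
\frac{6\big(2+(4-\delta)\ln r\big)}\delta\le\frac{12+24\ln3+96\Delta_0}\delta\le\frac{96\Delta_0+39}\delta.\qedhere
\]
\end{proof}

\section{Critical and Gaussian Fields}

The number of sets in the cover enters Lemma~\ref{lem:reduction} only through its logarithm. In both parts of this section we use more sets in order to obtain a better exponent.

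\subsection{Bounded Spins at the Threshold}

\begin{proof}[Proof of Theorem~\ref{thm:critical}]
Add a multiple of the identity to $J$ so that $0\preceq J\preceq I$. Multiply each $\nu_i$ by $\exp(-\frac12\ip{\phi_i}{J_{ii}\phi_i})$ and normalize. The law of $t$ then has the form \eqref{eq:model} with a product base $\pi$, and we use the notation of Section~\ref{sec:mix}. Here $\Lambda(y)=\sum_i\Lambda_i(y_i)$. Since $\|\phi_i\|\le1$, each $\Lambda_i$ is $1$-Lipschitz and has Hessian at most $I$. In particular $\sigma^2\le1$.

Set $\theta=1/6$. Fix $z$ and $h$, and write $y=Wz$ and $u=Wh$, so that $\|u\|\le\|h\|$. Split $u=u^{\mathrm{lg}}+u^{\mathrm{sm}}$, where $u^{\mathrm{lg}}$ keeps the blocks $u_i\in\R^d$ with $\|u_i\|>8$ and $u^{\mathrm{sm}}$ keeps the others.

\medskip
\noindent\textbf{Large Coordinates.}
These contribute to the convexity gap even at the threshold.

\begin{claim}\label{clm:large}
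$G^\theta_V(z,h)\ge\frac5{144}\|u^{\mathrm{lg}}\|^2$.
\end{claim}

\begin{proof}
By \eqref{eq:gap},
\[
G^\theta_V(z,h)\ge\sum_i\Big(\tfrac12\theta(1-\theta)\|u_i\|^2-G^\theta_{\Lambda_i}(y_i,u_i)\Big).
\]
Every term is nonnegative by the Hessian bound. The Lipschitz bound gives $G^\theta_{\Lambda_i}(y_i,u_i)\le2\theta(1-\theta)\|u_i\|$. So when $\|u_i\|>8$, the $i$th term is at least $\frac14\theta(1-\theta)\|u_i\|^2=\frac5{144}\|u_i\|^2$.
\end{proof}

\noindent\textbf{Small Coordinates.}
Together these cost only a constant factor, however many there are. Let $y'=y+\theta u^{\mathrm{sm}}$.

\begin{claim}\label{clm:small}
$\pi_y(\cA_{15})\le15\,\pi_{y'}(\cA_1)$.
\end{claim}

\begin{proof}
Both measures are products. The density of the $i$th marginal of $\pi_y$ with respect to that of $\pi_{y'}$ is
\[
\exp\big(\ip{y_i-y_i'}{\phi_i}-\Lambda_i(y_i)+\Lambda_i(y_i')\big)\le e^{2\|y_i-y_i'\|}\le e^{8/3}<15.
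\]
Apply Lemma~\ref{lem:thin}.
\end{proof}

We move from $y'$ to $y'+\theta u^{\mathrm{lg}}=W(z+\theta h)$ using Claim~\ref{clm:holder} with $a=5/3$ and $b=5/2$. Since $b\theta^2/2=5/144$, Claims~\ref{clm:large} and~\ref{clm:small} give
\[
\pi_{Wz}(\cA_{15})^{5/3}\le15^{5/3}\,\pi_{y'}(\cA_1)^{5/3}\le15^{5/3}\,\pi_{W(z+\theta h)}(\cA_1)\exp\big(G^\theta_V(z,h)\big).
\]
This holds for all $z$ and $h$, and $5/3=2(1-\theta)$. Claim~\ref{clm:pl} therefore yields
\[
\E_z\big[\pi_{Wz}(\cA_{15})^2\big]\le225\,\mu(\cA_1)^{6/5}.
\]

Let $\cH'$ consist of the partial vectors $s_S$ for which $S$ is a union of $15$ sets $T$ with $s_T\in\cH$. This family is hereditary, and its events $\cA_1$ and $\cB_2$ are the events $\cA_{15}$ and $\cB_{30}$ of $\cH$. Lemma~\ref{lem:base} for $\cH'$ and the product measure $\pi_{Wz}$ gives $\pi_{Wz}(\cB_{30})\le\pi_{Wz}(\cA_{15})^2$. Averaging over $z$,
\[
\mu(\cB_{225})\le\mu(\cB_{30})\le225\,\mu(\cA_1)^{6/5}.
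\]
Apply Lemma~\ref{lem:reduction} with $r=225$ and $\varepsilon=1/5$. The coefficient of $\BRev$ is $6(6+11\ln225)<394$.
\end{proof}

\subsection{Gaussian Types}

Gaussian laws fit the model \eqref{eq:model} with a product base.

\begin{lemma}\label{lem:gaussmodel}
Let $\lambda I\preceq C\preceq\lambda'I$ with $\lambda>0$. Then $N(0,C)$ satisfies the assumptions of Theorem~\ref{thm:main} with $\Delta_0=0$ and $\delta=\lambda/\lambda'$.
\end{lemma}

\begin{proof}
Take $\pi=N(0,\lambda I)$, $\phi_i(s_i)=s_i$ and $J=\lambda^{-1}I-C^{-1}\succeq0$. Then $\sigma^2=\lambda$ and $\|J\|\le1/\lambda-1/\lambda'$.
\end{proof}

This already gives the ratio $O(\lmax/\lmin)$. To make the dependence on $\lmax$ logarithmic, we first partition the items using the theorem of Marcus, Spielman, and Srivastava.

\begin{lemma}[{\cite[Corollary 1.5]{MSS}}]\label{lem:mss}
Let finitely many vectors $w_i$ satisfy $\sum_iw_iw_i^*=I$ and $\|w_i\|^2\le\gamma$. For every positive integer $k$ there is a partition $S_1,\dots,S_k$ of the indices with $\|\sum_{i\in S_j}w_iw_i^*\|\le(1/\sqrt k+\sqrt\gamma)^2$ for all $j$.
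\end{lemma}

The conclusion also holds when $\sum_iw_iw_i^*\preceq I$, since we can add short vectors until the sum equals $I$.

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:gauss}]
Shifting and scaling coordinates only changes $g$, so assume $t\sim N(0,\Sigma)$ with $\Sigma$ the correlation matrix. Write $\Sigma/\lmax$ as the Gram matrix of vectors $w_i$. Then $\|w_i\|^2=1/\lmax$ and $\sum_iw_iw_i^*\preceq I$. Lemma~\ref{lem:mss} with $k=\lceil\lmax\rceil$ partitions $[n]$ into at most $k$ nonempty parts, on each of which the principal submatrix of $\Sigma$ has norm at most $4$.

Call $U$ a \emph{block} if it is a part or a union of two parts. There are at most $k^2$ blocks. For each of them $\|\sum_{i\in U}w_iw_i^*\|\le8/\lmax$, so the covariance of $t_U$ has its spectrum in $[\lmin,8]$.

Fix a hereditary family and let $q=\Pr[\cA_1]$. Say that a block $U$ \emph{fails} if there is no $i\in U$ for which $U\setminus\{i\}$ is a union of two good sets. We have $\Pr[t_U\notin\cH]\le q$. By Lemmas~\ref{lem:gaussmodel} and~\ref{lem:cover} applied to $t_U$, the block fails with probability at most $q^{1+\varepsilon}$, where $\varepsilon=\lmin/16$.

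Suppose that no block fails. Any two items lie in a common block, so at least one of them belongs to a good set. Hence at most one singleton is not good. Each part is a union of two good sets and a singleton. After deleting one item, we have thus covered the rest by $3k$ good sets. It follows that $\Pr[\cB_{3k}]\le k^2q^{1+\varepsilon}$. Lemma~\ref{lem:reduction} with $r=3k^2$ gives the claimed bound.
\end{proof}

\section{Lower Bounds}

Both lower bounds use the same valuations. As in the constructions of \cite{BCKW,HN}, the buyer wants a different set of items at each of many value scales. The work lies in making the items agree on the scale under a spectral constraint.

\begin{lemma}\label{lem:gadget}
Let $K\ge2$ and $N=\lceil64\ln K\rceil$. For $i\le N$, let $\ell_i\in\{0,\dots,K\}$ be a function of $t_i$. Suppose that for all $k\in[K]$,
\begin{equation}\label{eq:levels}
\Pr[\ell_1=\dots=\ell_N=k]\ge\tfrac15\,4^{-k}\qquad\text{and}\qquad\Pr\big[\max_i\ell_i\ge k\big]\le5\cdot4^{-k}.
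\end{equation}
Then there is an additive buyer with $\Rev/\max\{\SRev,\BRev\}\ge K/400$.
\end{lemma}

\begin{proof}
Choose $A_1,\dots,A_K\subseteq[N]$ with $|A_k\setminus A_j|\ge N/8$ for all $j\ne k$. Such sets exist: by Hoeffding's inequality, uniformly random sets fail with probability at most $K(K-1)e^{-N/32}<1$. Put $A_0=\emptyset$. Item $i\le N$ has value $4^{\ell_i}$ if $i\in A_{\ell_i}$, and value $0$ otherwise. Any further items have value $0$.

Offer each $A_k$ with $k\ge1$ at price $4^kN/16$. When all levels equal $k$, the set $A_k$ gives utility $4^k(|A_k|-N/16)$. Every other option has value at most $4^k(|A_k|-N/8)$, so the buyer takes $A_k$. Thus $\Rev\ge KN/80$.

Let $M$ be the largest item value. The second condition in \eqref{eq:levels} gives $p\Pr[M\ge p]\le5$ for all $p>0$. Each of the $N$ items is worth at most $M$, and the grand bundle is worth at most $NM$. Hence $\SRev$ and $\BRev$ are both at most $5N$.
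\end{proof}

\subsection{Above the Threshold the Ratio is Polynomial}

We couple the $N$ valuable items weakly to a critical Curie--Weiss model on $m$ worthless items. The latter model amplifies the coupling, as the following claim shows. Its proof is in Appendix~\ref{app:curv}.

\begin{claim}\label{clm:curv}
Let $U(z)=z^2/2-m\ln\cosh(z/\sqrt m)$ and $F(x)=\ln\int_\R e^{xz-U(z)}dz$. Then
\[
F''(x)\ge\Big(\frac m{9(1+x^2)}\Big)^{1/3}.
\]
\end{claim}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For $K\ge2$, let $N=\lceil64\ln K\rceil$ and
\[
\Gamma=\frac{4K^2}\eta\big(N\ln(K+1)+K\ln4\big)=O(K^3/\eta).
\]
There is an absolute constant $C$ with $N+9(1+N)\Gamma^3\le CK^{10}/\eta^3$. Choose the largest $K\ge2$ with $CK^{10}\le\eta^3n$, and let $m=n-N$. If there is no such $K$, then $\eta^3n$ is bounded, and the theorem holds for small $c$ because the ratio is always at least $1$. By Claim~\ref{clm:curv}, $F''\ge\Gamma$ on $[0,\sqrt N]$.

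Each item $i\le N$ has a type $s_i\in\{0,\dots,K\}$, the spin $s_i/K$, and the weight $w_i=\sqrt{\eta/N}$. Each other item has type and spin $s_i\in\{-1,1\}$ and the weight $w_i=1/\sqrt m$. Let
\[
\Pr[t=s]\propto\exp\Big(\sum_{i\le N}\psi(s_i)+\tfrac12\ip w{\phi(s)}^2\Big),
\]
where
\[
\psi(k)=-\frac{F(x_k)+k\ln4}N\qquad\text{and}\qquad x_k=\frac{k\sqrt{\eta N}}K\in[0,\sqrt N].
\]
This is a pairwise MRF with matrix $J=ww^\top$, whose spectral width is $\|w\|^2=1+\eta$.

We compute the law of the first $N$ types. Their contribution to $\ip w{\phi(s)}$ is $\bar x=\frac1N\sum_{i\le N}x_{s_i}$. By the identity $e^{a^2/2}\propto\int e^{az-z^2/2}dz$, summing over the other $m$ types produces a constant multiple of $e^{F(\bar x)}$. So the probability of $(s_1,\dots,s_N)$ is proportional to the mass
\[
4^{-\frac1N\sum_{i\le N}s_i}\cdot\exp\Big(F(\bar x)-\frac1N\sum_{i\le N}F(x_{s_i})\Big).
\]
The constant vector $(k,\dots,k)$ has mass $4^{-k}$. A nonconstant vector has at least $N-1$ unequal pairs of coordinates, so strong convexity gives
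\[
\frac1N\sum_{i\le N}F(x_{s_i})-F(\bar x)\ge\frac\Gamma{2N^2}\sum_{i<j\le N}(x_{s_i}-x_{s_j})^2\ge\frac{\Gamma(N-1)}{2N^2}\cdot\frac{\eta N}{K^2}\ge\frac{\Gamma\eta}{4K^2}.
\]
The nonconstant vectors therefore have total mass at most $(K+1)^Ne^{-\Gamma\eta/(4K^2)}=4^{-K}$, and the total mass of all vectors lies in $[1,2]$. With $\ell_i=t_i$, all levels equal $k$ with probability at least $4^{-k}/2$. Some level is at least $k$ with probability at most $\frac43\,4^{-k}+4^{-K}$. Thus \eqref{eq:levels} holds, and Lemma~\ref{lem:gadget} gives a ratio of at least $K/400=\Omega((\eta^3n)^{1/10})$.
\end{proof}

\subsection{\texorpdfstring{The Dependence on $\lmin$ and $\delta$ is Nearly Optimal}{The Gaussian lower bound}}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:gauss}]
Let $n=N=\lceil64\ln K\rceil$, $L=2\sqrt{K+1}+2$ and $\rho^2=1/(32L^2\ln(4N))$. Put $t_i=Y+\xi_i$, where $Y$ is standard normal, each $\xi_i$ is centered normal with variance $\rho^2$, and all are independent. The correlation matrix has $\lmax\le N$ and $1/\lmin=1+\rho^{-2}=O(K\log\log K)$.

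Let $Q(x)=\Pr[Y\ge x]$, and define $a_k$ by $Q(a_k)=4^{-k}$, so that $0<a_k\le2\sqrt k$. Let $\ell_i$ be the number of $k\in[K]$ with $t_i\ge a_k$. The normal hazard rate is increasing, and it is at most $x+1$ at each $x\ge0$. Hence $\ln Q$ is $L$-Lipschitz on $(-\infty,a_{K+1}+1]$.

Write $Z=\max_i|\xi_i|$. We have $\Pr[Z>\frac1{4L}]\le2Ne^{-1/(32L^2\rho^2)}=\frac12$. All levels equal $k$ if $Z\le\frac1{4L}$ and $a_k+\frac1{4L}\le Y<a_{k+1}-\frac1{4L}$. This has probability at least
\[
\tfrac12\,4^{-k}\big(e^{-1/4}-\tfrac14e^{1/4}\big)\ge\tfrac15\,4^{-k}.
\]
In the other direction, $\Pr[\max_i\ell_i\ge k]\le\E[Q(a_k-Z)]\le4^{-k}\,\E[e^{LZ}]$. With $p=\ln(4N)$,
\[
\E[e^{LZ}]\le\big(\E[e^{pLZ}]\big)^{1/p}\le\big(2Ne^{p^2L^2\rho^2/2}\big)^{1/p}\le e^{1+1/64}<5.
\]
So \eqref{eq:levels} holds, and Lemma~\ref{lem:gadget} gives a ratio of at least $K/400$.
\end{proof}

By Lemma~\ref{lem:gaussmodel}, this instance satisfies the assumptions of Theorem~\ref{thm:main} with $\Delta_0=0$ and $1/\delta=O(K\log K\log\log K)$. The factor $1/\delta$ in that theorem can therefore be improved by at most logarithmic factors.

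\appendix
\section{Omitted Proofs}

\subsection{Proof of Claim~\ref{clm:curv}}\label{app:curv}

Let $z$ have density proportional to $e^{xz-U(z)}$, so that $F''(x)=\Var(z)$. Put $T=\tanh(z/\sqrt m)$. Then
\[
U''(z)=T^2\le1\qquad\text{and}\qquad|U'(z)|=\sqrt m\,|\operatorname{artanh}T-T|\ge\sqrt m\,|T|^3/3 .
\]
The density has Gaussian tails. Integration by parts therefore gives $\E[(U'(z)-x)f(z)]=\E[f'(z)]$ for each of the functions $f=1$, $f=U'-x$ and $f(z)=z$. These three identities read
\[
\E[U']=x,\qquad\Var(U')=\E[T^2],\qquad\Cov(U',z)=1 .
\]
The first two imply $\E[T^6]\le9\,\E[(U')^2]/m\le9(1+x^2)/m$. By the Cauchy--Schwarz and Jensen inequalities,
\[
\Var(z)\ge\frac1{\Var(U')}=\frac1{\E[T^2]}\ge\big(\E[T^6]\big)^{-1/3}\ge\Big(\frac m{9(1+x^2)}\Big)^{1/3},
\]
as claimed.\qed

\end{document}
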